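# Identifying Communities by Iterated Correlations: The Convergence of CONCOR Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

CONCOR groups the nodes of a network by repeatedly taking correlations of correlations. We show that, in exact arithmetic and on specially constructed symmetric networks, it can simulate any computer program. Hence no algorithm decides whether CONCOR converges on a given graph, and no computable function of the number of nodes bounds the time it takes to reach a split. Moreover, no computable method groups every pair of nodes whose iterated correlation tends to $1$ and separates every pair whose iterated correlation tends to $-1$.

## 1 Introduction

A method for finding communities can be defined by a criterion, such as a likelihood, or by a procedure. In the second case it is often unclear what the resulting partition means. Čopič, Jackson and Kirman (2005) therefore ask for characterizations of the standard procedures. They also ask whether each procedure can be rationalized as finding the most likely partition under some model of the data.

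The first procedure on their list is CONCOR (McQuitty (1968), Breiger, Boorman and Arabie (1975)). One computes the correlations between the columns of the adjacency matrix, then the correlations between the columns of the result, and so on. In practice the entries soon approach $\pm1$, and the signs split the nodes into two blocks.

Explaining this has proved difficult (see Schwartz (1977)). Kruskal (1977) studied convergence near a split, and Alhajj Hassan (2026b) gives explicit neighborhoods of quadratic convergence. Chen (2002) asked whether the iteration always converges, and reported that it did in all of his experiments; see also Alhajj Hassan (2025). Global convergence has been proved for three nodes (Alhajj Hassan (2026a)) and for four (arXiv:2612.30911).

We show that no effective characterization is possible in general. Any program and input can be turned into a simple graph on which CONCOR converges if and only if the program halts, and the limiting correlation of two designated nodes is the program's answer. The same can be done with a fixed number of nodes if links carry integer weights. It follows that no computable ordering of community structures, based on a likelihood or on anything else, reproduces all the pairwise verdicts of CONCOR.

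These are worst-case results about exact arithmetic. The networks are very large and have exact symmetries, so the results do not conflict with the good behavior seen on ordinary data.

Let us describe the idea. On a network with enough symmetry, CONCOR only rescales certain coordinate axes. The logarithms of the scales behave like particles on a line, with velocities determined by their relative positions. The centering step in the correlation coefficient lets us bind two of these particles into a *carriage*, whose internal spacing serves as a finite memory. The carriage sweeps up and down through a row of *posts*. Each time it crosses the gap between two posts, it stretches the gap by a factor determined by its speed. The gap lengths store the registers of the program.

Two difficulties arise. First, CONCOR has no parameters, so the rules of the carriage must be built out of the nodes themselves. Second, any fixed error in a speed could eventually corrupt the registers, so the speeds must be exact although the numbers of nodes are integers. We handle the first with an approximation lemma and the second by interpolation in quadratic number fields. The remaining errors are bounded in each sweep, and are harmless because the registers grow geometrically.

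The closest techniques come from work on computation by dynamical systems. Moore (1990), Koiran and Moore (1999), and Cardona, Miranda and Peralta-Salas (2022) construct smooth or analytic systems that simulate Turing machines. Computing with points that move at piecewise constant speeds goes back to Asarin, Maler and Pnueli (1995) and Durand-Lose (2005). Our way of writing a program, in which the largest register triggers a fixed update, is a version of the Waterfall Model (ais523 (2018)). What is new here is that the fixed correlation map realizes such a machine exactly, starting from a graph.

Section 2 contains definitions and Section 3 the main theorem. Section 4 describes CONCOR on symmetric networks, and Section 5 uses this description to implement a program. The longer proofs are in the appendix.

## 2 Definitions

### 2.1 Networks and Community Structures

A *weighted network* on nodes $\{1,\dots,n\}$ is a symmetric matrix $g$ of nonnegative integers. It is a *simple graph* if its entries are $0$ or $1$ and its diagonal is zero. A *community structure* is a partition of the nodes.

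### 2.2 CONCOR

For a matrix $A$ with no constant column, let $\operatorname{corr}(A)$ be the matrix of Pearson correlations between its columns. All entries of a column are used, including the diagonal one. The *CONCOR sequence* of $g$ is

$$R_1=\operatorname{corr}(g),\qquad R_{t+1}=\operatorname{corr}(R_t).$$

A *split* is a matrix $ss^\top$, where $s\in\{-1,1\}^n$ is not constant.

### 2.3 Methods that Agree with CONCOR

A *method* assigns a community structure to every simple graph. It *agrees with CONCOR* if, on every graph where $R_t$ converges, it puts $i$ and $j$ together whenever $R_t(i,j)\to1$ and apart whenever $R_t(i,j)\to-1$.

An ordering of community structures whose comparisons can be computed from the graph yields a computable method: select the first top-ranked partition. Maximum likelihood with computable rational likelihoods is an example, however long it takes to run.

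## 3 An Undecidability Theorem

**Theorem 1** *Let $\varphi$ be a partial computable function from the nonnegative integers to $\{0,1\}$. There is an algorithm that, given $\nu$, constructs a simple graph whose CONCOR sequence is defined for all $t$ and satisfies the following.*

1. *If $\varphi(\nu)=1$, then $R_t$ converges to a split and $R_t(1,2)\to1$.*
2. *If $\varphi(\nu)=0$, then $R_t$ converges and $R_t(1,2)\to-1$.*
3. *If $\varphi(\nu)$ is undefined, then $\liminf R_t(1,2)=-1$ and $\limsup R_t(1,2)=1$.*

*In cases 2 and 3, every $R_t$ with $t\ge2$ has an entry of absolute value less than $1/2$. The same holds with weighted networks in place of simple graphs, and then the number of nodes depends only on $\varphi$.*

Taking $\varphi$ equal to $1$ on the halting set and undefined elsewhere gives the first two corollaries.

**Corollary 1** *No algorithm decides whether CONCOR converges on a given simple graph, or whether it converges to a split. There is a fixed $n$ for which both problems are undecidable for weighted networks on $n$ nodes.*

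**Corollary 2** *For every computable function $f$ there is a simple graph, with some number $n$ of nodes, on which CONCOR converges to a split although some $R_t$ with $t>f(n)$ has an entry of absolute value less than $1/2$.*

Otherwise we could decide halting by computing $R_{f(n)+2}$, whose entries are algebraic numbers.

**Corollary 3** *No computable method agrees with CONCOR.*

Such a method would give a total computable extension of every $\varphi$, by checking whether it puts nodes 1 and 2 together. But the function that reverses the $0$–$1$ output of the $\nu$-th program on input $\nu$ has no such extension.

## 4 CONCOR on Symmetric Networks

### 4.1 An Alternative Representation

Fix a finite set of *axes*, including two called $0$ and $r$. Axis $r$ is a Euclidean space of dimension $k_r=k$. Every other axis $a$ has dimension $k_a=1$.

A *pattern* is a nonzero vector $\rho=(\rho_a)$ of squares of rationals, labeled *signed* or *unsigned*. Its *points* are all vectors whose component on each axis $a$ is $\pm\sqrt{\rho_a}$ times a standard basis vector, except that a signed pattern allows only the plus sign on axis $0$.

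A *design* is a finite list of patterns with positive rational weights $w_\rho$ summing to one. We require that every axis occur in some pattern and that some pattern have $\rho_0=0$. Spreading each weight evenly over the points of its pattern and clearing denominators gives a list of points, one for each node.

Given positive *scales* $z=(z_a)$, stretch axis $a$ by $\sqrt{z_a}$ and normalize every point to unit length. Let $R(z)$ be the Gram matrix of the resulting vectors. The *share* of axis $a$ in pattern $\rho$ is $s_a=\rho_az_a/\sum_b\rho_bz_b$. Let

$$m=\sum_{\rho\text{ signed}}w_\rho\sqrt{s_0},\qquad \lambda_0=\sum_\rho w_\rho s_0-m^2,\qquad \lambda_a=\frac1{k_a}\sum_\rho w_\rho s_a\quad(a\ne0).\tag{1}$$

All the $\lambda_a$ are positive.

**Lemma 1** *We have $\operatorname{corr}(R(z))=R(z')$, where $z'_a=z_a\lambda_a(z)$.*

To see this, consider vectors $y_i$ with covariance matrix $\Sigma$. Columns $i$ and $j$ of their Gram matrix have covariance $y_i^\top\Sigma y_j$. So CONCOR replaces $y_i$ by the unit vector in the direction of $\Sigma^{1/2}y_i$. Our list is invariant under signed coordinate permutations of each axis other than $0$. Hence its mean lies on axis $0$, and $\Sigma$ acts on axis $a$ as the scalar $\lambda_a$.

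Given constants $\theta>1$ and $\bar\lambda>0$, define the *position* and *velocity* of axis $a$ by

$$u_a(t)=\log_\theta\big(z_a(t)/\bar\lambda^t\big),\qquad v_a=\log_\theta(\lambda_a/\bar\lambda).$$

One step of CONCOR adds $v_a$ to $u_a$. The velocities depend only on differences of positions.

### 4.2 A Programmable Carriage

Besides $0$ and $r$, we use an axis $*$ and a nonempty finite set of axes called *markers*. Axes $0$ and $r$ form the carriage, whose position is $p=u_r$. Given a compact interval $X$ with integer endpoints, the *dial* of the carriage is

$$x=1+\max X-\omega,\qquad\text{where }\omega=\sqrt{z_0/z_r}.$$

It moves in the direction of $v_r-v_0$.

A *specification* consists of $k$, $X$, and the following data.

- Each marker $l$ has rational speeds $v_l^-<v_l^+$. Its *offset* is $\mu_l=(v_l^+-v_l^-)/(k+1)$.
- There are $C^1$ functions $V_0$ and $V_l$ on $X$. For a set $S$ of markers, write $V_S=V_0+\sum_{l\in S}V_l$.
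- There are finitely many *stations* $(S,v)$, with $v$ rational. Their *rest points* $v-\sum_{l\in S}\mu_l$ must be distinct and interior to $X$, and each must be a zero of the corresponding $V_S$.

The intention is as follows. Marker $l$ moves at speed $v_l^-$ when below the carriage and at speed $v_l^+$ when above it. When $S$ is the set of markers below, the dial follows the field $V_S$. The speed of the carriage is the dial plus the offsets of $S$.

**Proposition 1** *For every specification and every sufficiently small $\delta>0$, there are a design, a rational $\theta\in(1,1+\delta)$, and positive constants $\bar\lambda$, $C$ and $\kappa<\delta$ with the following properties. In (a)–(c), $x\in X$ and velocities are taken in the limit $z_*\to0$.*

*(a) There are $\tau_l\in[0,1]$, with $\tau_l=1$ if $u_l\le p-C$ and $\tau_l=0$ if $u_l\ge p+C$, such that*

$$\Big|v_r-x-\sum_l\tau_l\mu_l\Big|\le\delta,\qquad \Big|\frac{v_r-v_0}{\kappa}-V_0(x)-\sum_l\tau_lV_l(x)\Big|\le\delta.$$

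*(b) We have $v_l\in[v_l^-,v_l^+]$. If $l$ and $l'$ have the same pair of speeds and $u_{l'}\ge u_l+C$, then $v_{l'}\ge v_l$.*

*(c) Let $S$ be the set of markers below $p$, and let $E=C\sum_l\theta^{-|u_l-p|/2}$. Then $v_l$ is within $E$ of $v_l^-$ for $l\in S$, and of $v_l^+$ otherwise. Also $v_r$ and $v_0$ are within $E$ of smooth functions $v_r^S(x)$ and $v_0^S(x)$, and $(v_r^S-v_0^S)/\kappa$ is within $\delta$ of $V_S$ in $C^1$. For every station $(S,v)$ there is an $x^\circ$ within $\delta$ of its rest point at which*

$$v_r^S(x^\circ)=v_0^S(x^\circ)=v\quad\text{exactly.}$$

*(d) Every pattern has $\rho_*=1$ and involves at most one marker. One pattern has support $\{*\}$, and for each $l$ one has support $\{r,l,*\}$. If $x\in X$ and $u_*\le p-C$, then restoring $z_*$ raises no marker's velocity, and changes each $v_a$ with $a\ne *$ by at most $C\theta^{u_*-\min(u_a,p)}$. Also*

$$0\le v_*+6\le C\min\big(1,\ \theta^{u_*-\min_{a\ne *}u_a}\big).$$

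*(e) For all $z$ and $a\neq *$ we have $\lambda_a\le1.1\bar\lambda$. If $u_*\ge u_l$ for some marker $l$, then $\lambda_*\ge1.4\bar\lambda$.*

## 5 Implementing a Program

### 5.1 Registers

Every partial computable $\varphi$ is computed by a program with finitely many nonnegative integer counters, the first holding the input $\nu$ and the others starting at zero (Minsky (1967)). An instruction either increments a counter and jumps, or tests a counter for zero, decrements it if positive, and jumps according to the result. There are two halting instructions, one for each output.

Give each instruction $a$ a register $e_a$, equal to $0$ if $a$ is the current instruction and to $-2$ otherwise. Give each test $a$ a second register, equal to $e_a+1-2y$, where $y$ is the value of the counter it tests.

The largest register is unique and nonnegative. It is the second register of the current instruction if that instruction tests a counter equal to zero. Otherwise it is the first register of the current instruction. So the index $j$ of the largest register determines the next step of the program. That step adds to $e$ a fixed vector $\Delta_j$ with entries in $[-4,4]$.

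Number the registers $1,\dots,N$, with $N\ge3$, so that $N-1$ means output $0$ and $N$ means output $1$. Put $\Delta_{N-1}=0$.

### 5.2 The Itinerary

Let $L=4N-2$ and $B=50L$. The markers are *posts* $P_0,\dots,P_L$ with speeds $(-1,1)$, a *sensor* $Z$ with speeds $(-\frac1{10},\frac1{10})$, and a *fuse* $F$ with speeds $(-7,2)$.

*Gap* $i$ lies between $P_i$ and $P_{i+1}$. Gaps $-1$ and $L$ are the two unbounded regions. Register $j$ is stored in gap $2j-1$, whose length will be close to $\ell B^{e_j}$ for a common scale $\ell$.

In the intended motion, the gap containing the carriage grows at rate $2$ and all other gaps stay fixed. So crossing a gap at speed $v$, with $|v|>1$, multiplies its length by

$$(|v|+1)/(|v|-1).\tag{2}$$

The sensor stays near the middle of the row, and hence inside the gap of the largest register $j$. This is how the carriage learns $j$. One *round* consists of three parts.

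- *Search.* Ascend through gaps $i=0,\dots,2j-1$, at speed $N+4+i$ in gap $i$.
- *Carry.* Ascend through gaps $2j,\dots,2N+2j-1$ at speed $j+2$. If $j=N$, ascend forever.
- *Write.* Descend through gaps $i=2N+2j-1,\dots,0$, at speed $d_{j,i}<-1$ in gap $i$. Then turn at $P_0$. If $j=N-1$, instead descend forever at speed $d_{N-1,0}$.

We define the rational number $d_{j,i}$ by requiring that the two crossings together multiply gap $i$ by $B^{10(N-j)+\Delta}$. Here $\Delta$ is the entry of $\Delta_j$ for the register stored in gap $i$, or $0$ if there is none. A round thus multiplies $\ell$ by $B^{10(N-j)}$ and performs one step of the program.

Each ascent has a factor in $(1,2]$. So the factor of a descent lies between $\frac12B^{10(N-j)-4}$ and $B^{10(N-j)+4}$, and these ranges are disjoint for different $j$. We can therefore choose closed intervals $D_j$, each containing all the $d_{j,i}$ in its interior, and a number $b$, with

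$$-2<D_{N-1}<\dots<D_1<b<-1.$$

The *band* of $d_{j,i}$ is $D_j$. The band of an ascending speed $v$ is $[v-\frac13,v+\frac13]$.

### 5.3 The Dial

Take $X=[-4,3N+4]$. Choose $k$ so large that the sum of all offsets is less than half of each of the following: $-1-b$, the distance between any two distinct speeds in the itinerary, and the distance from any such speed to the ends of its band.

Let $x_i=N+4+i-\sum_{i'\le i}\mu_{P_{i'}}$. While searching in gap $i$, the dial should rest at $x_i$ before the carriage passes the sensor, and at $x_i-\mu_Z$ afterwards.

Choose smooth functions $h_{-1},\dots,h_L$ on $X$ with the following values.

| Role | Gap $i$ | Value of $h_i$ | On the set |
|---|---|---|---|
| Search | $0$ | $N+4$ | $x\ge b$ |
| Search | $1,\dots,2N-1$ | $N+4+i$ | $x\ge x_{i-1}-\mu_Z/3$ |
| Read | $2j$, for $j\le N$ | $j+2$ | $[j+\frac53,\ x_{i-1}-2\mu_Z/3]$ |
| Carry | $2j-1,\dots,\min(2N+2j-1,L)$, for $j\le N$ | $j+2$ | $[j+\frac53,\ j+\frac73]$ |
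| Turn | $2N+2j-1$, for $j<N$ | $d_{j,i}$ | $[\min D_j,\ j+\frac32]$ |
| Turn | $2N+2j$, for $j<N$ | $d_{j,i-1}$ | $[\min D_j,\ j+\frac73]$ |
| Write | $0,\dots,2N+2j-1$, for $j<N$ | $d_{j,i}$ | $D_j$ |
| Restart | $-1$ | $N+4$ | $x\ge\min D_{N-2}$ |
| Exit | $-1$ | $d_{N-1,0}$ | $D_{N-1}$ |

For each $i$, sets that are assigned different values are disjoint, so such functions exist. Put

$$V_0=h_{-1}-x,\qquad V_{P_i}=h_i-h_{i-1}-\mu_{P_i},\qquad V_Z=-\mu_Z,\qquad V_F=-\mu_F.$$

In gap $i$ the field is then

$$V_S(x)=h_i(x)-\Big(x+\sum_{l\in S}\mu_l\Big),\tag{3}$$

which is the commanded speed minus the current speed.

The stations are all pairs $(S,v)$ in which $S$ is $\{P_0,\dots,P_i\}$, with or without $Z$, and $v$ is a speed used in gap $i$ by the itinerary for some $j$. These sets $S$ have distinct total offsets, so by the choice of $k$ the rest points are distinct. They are zeros of (3). This completes the specification.

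The *layout* for input $\nu$ and a large integer $\Lambda$ has $\ell=\Lambda B^{2\nu+2}$. Gap $2j-1$ has length $\ell B^{e_j}$ for $j\le N$, and every other finite gap has length $\ell/B$. The sensor is at the midpoint of the row, the fuse is $\Lambda$ above $P_L$, and $*$ is $\Lambda$ below $P_0$. The carriage is in the middle of gap $0$, with dial $x_0$.

**Proposition 2** *Apply Proposition 1 to this specification with $\delta$ small enough. There are $\Lambda$, which may be taken arbitrarily large, and $\eta>0$, both independent of $\nu$, with the following property. Suppose that the initial positions are within $\sqrt\Lambda$ of the layout, that the initial dial is within $1/4$ of $x_0$, and that*

$$z_a(t+1)=z_a(t)\,\lambda_a(z(t))\,(1+\eta_a(t)),\qquad \sum_t\max_a|\eta_a(t)|\le\eta.$$

*Then $R(z(t))$ satisfies statements 1–3 of Theorem 1, for two fixed nodes labeled 1 and 2. In cases 2 and 3 it always has an entry of absolute value less than $1/4$.*

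The tolerance for errors is what allows us to start from a simple graph.

## 6 Concluding Remarks

Several questions are not settled by these results.

First, our construction relies on exact symmetry and exact speeds. It says nothing about generic inputs or about floating-point implementations.

Second, we have not tried to make the fixed number of nodes in Corollary 1 small. By the convergence results cited in the introduction, it exceeds four.

Third, the limit in case 2 of Theorem 1 is not a split. So Corollary 3 leaves open whether some computable method matches CONCOR on just those graphs where CONCOR reaches a split.

Finally, the results bear on how methods should be defined. A method that maximizes a computable likelihood may be slow, but it has an answer on every network. For a method defined as the limit of an iteration, even one as simple as repeated correlation, there may be no way to tell whether it has an answer.

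## 8 Appendix

We begin with two lemmas. For $\xi>0$ let

$$f_\xi=\frac{\xi\omega^2}{1+\xi\omega^2}.$$

This is the share of axis $0$ in the pattern with $(\rho_0,\rho_r)=(\xi,1)$ and no other entries, which we call *type $\xi$*. The variable $\omega$ ranges over a compact interval in $[1,\infty)$, on which the $C^1$ norms of the $f_\xi$ are uniformly bounded.

**Lemma 2** *Let $\psi\in C^1$ and $\delta'>0$. For every sufficiently large $A$, there is a finite sum $\sum w_\xi f_\xi$, with positive rational $w_\xi$ and rational squares $\xi$, that is within $\delta'$ of $A\omega+\psi$ in $C^1$.*

**Proof:** Consider the functions $\int\phi(\xi)f_\xi\,d\xi$, with $\phi$ continuous and compactly supported in $(0,\infty)$. Their closure in $C^1$ is a linear space containing every $f_\xi$. It therefore contains the Taylor coefficients of $f_\xi$ at $\xi=0$, which are $\pm\omega^{2i}$ for $i\ge1$, as well as the limit $1$ as $\xi\to\infty$. So it is all of $C^1$.

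Choose $\phi$ that approximates $\psi$ within $\delta'/2$. We have

$$\omega=\frac1\pi\int_0^\infty f_\xi\,\xi^{-3/2}\,d\xi,$$

with convergence in $C^1$. For large $A$ the density $A\xi^{-3/2}/\pi+\phi(\xi)$ is positive. Approximate the integral of $f_\xi$ against this density by a Riemann sum. ▮

In the next lemma we regard $f_\xi$ as a function of $Y=\omega^2$.

**Lemma 3** *Let $Y_1,\dots,Y_J$ be distinct positive numbers, each either rational or a quadratic irrational with negative conjugate. Let $b_\alpha\in\mathbb Q(Y_\alpha)$, and let $\beta>0$ be rational. Suppose that $\xi_1,\dots,\xi_J$ are rational squares for which the system*

$$\sum_jw_jf_{\xi_j}(Y_\alpha)=b_\alpha\qquad(\alpha=1,\dots,J)$$

*is nonsingular and has a real solution with all $|w_j|<\beta$. Then there are rational $w_j\in[-\beta,\beta]$, and finitely many rational $w'_\xi\ge0$ indexed by rational squares and with sum at most $\beta$, such that*

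$$\sum_jw_jf_{\xi_j}(Y_\alpha)+\sum_\xi w'_\xi f_\xi(Y_\alpha)=b_\alpha\quad\text{for all }\alpha.\tag{4}$$

**Proof:** Suppose that $J'$ of the $Y_\alpha$ are irrational. Their conjugates $Y'_\alpha$ are distinct and negative. Adjoin to (4) the $J'$ conjugate equations. Let $\mathcal C\subset\mathbb R^J\times\mathbb R^{J'}$ be the convex set of left-hand sides produced by real weights obeying the stated bounds.

As $\xi$ approaches the positive number $-1/Y'_\alpha$, the value $f_\xi(Y'_\alpha)$ tends to $+\infty$ from one side and to $-\infty$ from the other. All other coordinates stay bounded. So an arbitrarily small positive weight can move this one coordinate by approximately any prescribed amount.

Hence the closure of $\mathcal C$ contains $O\times\mathbb R^{J'}$, where $O$ is an open neighborhood of $(b_\alpha)$. A convex set in finite dimensions contains the interior of its closure. So the enlarged system has an admissible real solution that uses finitely many $\xi$.

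Each conjugate pair of equations is equivalent to two linear equations with rational coefficients. The admissible solutions using these $\xi$ thus form a nonempty rational polyhedron, which has a rational point. ▮

**Proof of Proposition 1:** We give every pattern the entry $\rho_*=1$, and suppress this entry until Step 6. We choose a small $\delta'$, then a small rational $c$, then a large integer $Q$, and finally $\varepsilon=\theta-1$. We take $\theta$ to be a power of a rational, so that $\theta^v$ is rational for every speed $v$ in the specification.

*Step 1: Ballast.* Let $K=\sum_{a\ne0}k_a\ge3$, and put $m_0=1/(2K)$ and $\bar\lambda=(1-m_0^2)/(K+1)$. For each $a\ne0$, take the pattern with the single entry $\rho_a=1$, with weight $k_a\bar\lambda$. On axis $0$ take a signed pattern of this kind with weight $m_0$, and an unsigned one with weight $\bar\lambda+m_0^2-m_0>0$. These *ballast* weights sum to one and give $\lambda_a=\bar\lambda$ for every $a$.

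All other patterns will have weights of order $\varepsilon$, which we measure in units of $\varepsilon\bar\lambda$. They come in *packets* of patterns on the axes $0$ and $r$. The only signed pattern in a packet has type $c^2$. Write $\sigma=\sqrt{f_{c^2}}=c\omega+O(c^3)$.

Suppose that a packet has total weight $W$ and signed weight $w$, and let $\Phi(\omega)$ be the weighted sum of its shares of axis $0$. By (1), up to $O(\varepsilon)$ it contributes

$$(W-\Phi)/k\ \text{ to }v_r,\qquad \Phi-2m_0w\sigma\ \text{ to }v_0.\tag{5}$$

The estimates in Steps 2 and 3 hold in $C^1$. We regard $V_0$ and $V_l$ as functions of $\omega$.

*Step 2: One packet for each marker.* By Lemma 2, choose a rational $A>0$ and positive sums $G_l$ within $\delta'$ of $A\omega-V_l$. Choose a rational $\gamma_0>0$ so small that

$$w=\frac{\gamma_0A(1+1/k)}{2m_0}<\frac{\mu_l}2\quad\text{for every }l.$$

Put $\gamma=\gamma_0c$ and $\kappa=(1+1/k)\gamma$. The packet of $l$ contains:

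- the signed pattern, with weight $w$;
- the unsigned patterns making up $\gamma G_l$;
- an unsigned pattern on axis $0$ alone, with weight $\mu_l$;
- a pattern on axis $r$ alone, which brings the total weight to $(k+1)\mu_l$.

The last weight is positive for small $c$. Here $\Phi=\mu_l+\gamma G_l+O(c^2)$. By (5), this packet contributes $\mu_l+O(c)$ to $v_r$. Its contribution to $v_r-v_0$ is

$$\kappa(A\omega-G_l)+O(c^2)=\kappa\big(V_l+O(\delta')\big).$$

*Step 3: The base packet.* Let $J$ be the number of stations. Since the $f_\xi$ span a dense space, there are rational squares $\xi_1,\dots,\xi_J$ such that the values of the $f_{\xi_j}$ at the rest points form an invertible matrix. This choice depends only on the specification.

For small $c$, Lemma 2 gives a positive sum $G_0$ within $\delta'$ of

$$\frac k\gamma\,\omega-\frac{(k+1)\omega^2}{2m_0\gamma_0}-V_0-\sum_jf_{\xi_j}.$$

The lemma applies because only the first term depends on $c$.

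The base packet contains the signed pattern with weight $(k+1)/(2m_0c)$, and the unsigned patterns making up $\gamma G_0+\gamma\sum_jf_{\xi_j}$. The signed pattern adds $c(k+1)\omega^2/(2m_0)+O(c^3)$ to $\Phi$. Hence

$$\Phi=k\omega-\gamma V_0+\gamma\,O(\delta').$$

Apart from rational constants and errors $\gamma\,O(\delta')$, the contributions (5) are therefore $-\omega+\gamma V_0/k$ to $v_r$ and $-\omega-\gamma V_0$ to $v_0$. Their difference is $\kappa V_0$.

We now make rational adjustments of order $\varepsilon$ to the ballast. Give $*$ the weight $\bar\lambda\theta^{-6}$, and give marker $l$ the weight $\bar\lambda\theta^{v_l^-}$. Adjust the weight on $r$ so that, to first order, the constant in $v_r$ is $1+\max X$. Adjust the total weight on $0$ so that all weights sum to one. Then move weight between the signed and unsigned ballast, which changes only $m$, so that the constant in $v_0$ is also $1+\max X$.

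Finally, change the pattern on $r$ alone in the packet of $l$ by $O(\varepsilon^2)$, so that the packet's actual weight is exactly $\bar\lambda(\theta^{v_l^+}-\theta^{v_l^-})$. Compensate in the unsigned ballast on $0$.

*Step 4: Attaching the markers.* Replace each pattern in the packet of $l$ by $Q$ copies that share its weight equally, with $\rho_l=4,4^2,\dots,4^Q$. In copy $i$, the shares of $0$ and $r$ are multiplied by

$$\frac{H}{H+4^iz_l/z_r},\qquad H=\rho_0\omega^2+\rho_r,\tag{6}$$

and the remaining share goes to $l$. The numbers $H$ lie in a compact subset of $(0,\infty)$ that does not depend on $Q$.

Let $\tau_l$ be the fraction of indices $i$ with $4^iz_l\le z_r$. Summing geometric series shows that the averages over $i$ of (6) and of its square root are both $\tau_l+O(1/Q)$. So the contribution of the packet is multiplied by $\tau_l$, up to $O(1/Q)$. Taking $Q$ large and then $\varepsilon$ small gives (a).

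The number $\lambda_l$ is the ballast of $l$ plus the part of its packet that it has captured. This gives the range in (b). If $z_{l'}/z_l$ exceeds a suitable constant, then $l'$ has a larger share in each pattern of its packet than $l$ has in any pattern of its own. This gives the rest of (b).

Define $v_r^S$ and $v_0^S$ by setting (6) equal to $1$ for $l\in S$ and to $0$ otherwise. The factor (6) and its square root differ from these limits by $O(\theta^{-|u_l-p|/2})$. This gives (c), except for the exact equalities.

*Step 5: Exact speeds.* Fix a station $(S,v)$ and work with the limits just defined. Every pattern that contributes to $\lambda_0$ or $\lambda_r$ has $s_0+s_r=1$. So

$$\lambda_0+k\lambda_r=T_S-m^2,\qquad m=q_1+q_2\sigma,$$

where $T_S$, $q_1$ and $q_2$ are positive rationals independent of $\omega$, with $q_1=m_0+O(\varepsilon)$ and $q_2=O(\varepsilon)$. Steps 2 and 3 also give

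$$\frac{\lambda_0+k\lambda_r}{(k+1)\bar\lambda}=1+\varepsilon\Big(x+\sum_{l\in S}\mu_l+O(c)+O(\varepsilon)\Big).$$

By the intermediate value theorem there is an $x^\circ$, within $\delta'$ of the rest point, at which

$$\lambda_0+k\lambda_r=(k+1)\bar\lambda\theta^v.\tag{7}$$

At $x^\circ$ the number $m^2$ is rational. Let $Y=\omega^2=\sigma^2/(c^2(1-\sigma^2))$ at this point. If $m$ is rational, so is $Y$. Otherwise the conjugate of $\sigma$ is $-(m+q_1)/q_2$, which has absolute value greater than $1$ for small $\varepsilon$. In that case $Y$ is a quadratic irrational with negative conjugate.

It remains to make $\lambda_r-\lambda_0$ vanish at each $x^\circ$. This number lies in $\mathbb Q(Y)$, because $m^2$ is rational there. It has size $\varepsilon\bar\lambda\kappa\,O(\delta')$, because $V_S$ vanishes at the rest point.

Suppose that we move weight $\varepsilon\bar\lambda\gamma w'$ from the ballast on $r$ to an unsigned base pattern of type $\xi$. This leaves $T_S$ and $m$ unchanged, and so preserves $x^\circ$ and (7). It lowers $\lambda_r-\lambda_0$ by exactly $\varepsilon\bar\lambda\kappa w'f_\xi$.

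Lemma 3, with $\beta=O(\delta')$, supplies rational moves that cancel the differences at all stations at once. The only negative moves concern the types $\xi_j$. They are feasible because Step 3 gave each of these types weight at least $\varepsilon\bar\lambda\gamma$. The velocities change by $\kappa\,O(\delta')$ in $C^1$, so the earlier estimates survive if $\delta'$ is small relative to $\delta$. Now (7) gives $\lambda_0=\lambda_r=\bar\lambda\theta^v$ at $x^\circ$.

*Step 6: The axis $*$.* Restoring $z_*$ multiplies every other share in a pattern by $1-s_*$. Every pattern other than the ballast of $*$ or of a marker involves $0$ or $r$, and so has $s_*=O(z_*/z_r)$ when $x\in X$. This gives (d).

For $a\ne0,*$, the patterns involving $a$ have total weight $k_a\bar\lambda+O(\varepsilon)$. The two ballast patterns on $0$ have a common share $s_0$, so $\lambda_0=\bar\lambda s_0+O(\varepsilon)$. Lastly, if $z_*\ge z_l$, then $*$ holds its own ballast and at least half of that of $l$. These facts give (e). ▮

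**Proof of Proposition 2:** Here $O(1)$ denotes a bound that depends on the design, but not on $\Lambda$, $\nu$ or time. The *layer* of a marker is the set of positions within $C$ of it. We take $\Lambda$ large relative to all these constants.

We argue by induction on time. Until the carriage leaves the row for good, we maintain three properties:

- all finite gaps are at least $\Lambda/2$;
- the fuse is at least $(\Lambda+t)/2$ above the carriage;
- $*$ is at least $(\Lambda+t)/2$ below every other axis.

By (d), the effects of $*$ and of the $\eta_a$ on the velocities then have a sum over all times that is as small as we wish. So (a) holds with $2\delta$ in place of $\delta$. By (b), no gap shrinks in total by more than twice this sum, which maintains the first property. The other two follow from the motion derived below. Indeed, the carriage stays within $O(1)$ of the row, the posts move at speeds close to $[-1,1]$, and the fuse and $*$ move at speeds close to $2$ and $-6$.

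The carriage is in the layer of at most one post at a time. So the field in (a) is a convex combination of the fields (3) of two adjacent gaps. One step changes $\omega$ by the factor $\theta^{-(v_r-v_0)/2}$, and so moves the dial by less than $\delta$.

For small $\delta$ this has two consequences, which we apply to finitely many fixed intervals. If all the fields in force point strictly inward at both ends of an interval, then the dial cannot leave it; we say that the interval *traps*. If they all have the same strict sign on a closed interval, then the dial leaves that interval, in that direction, within $O(1)$ steps.

*Step 1: Crossing a gap.* Suppose that the carriage is in gap $i$, outside the layers of the posts, with the dial in the band of a speed $v$ used in that gap. On this band $h_i=v$, so the band traps. The speed of the carriage has a fixed sign, and its absolute value is bounded below by a constant greater than $1$. So the carriage crosses the sensor's layer at most once, in $O(1)$ steps. Also the quantities $E$ in (c) have sum $O(1)$ over the crossing.

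Outside the sensor's layer, $S$ is constant and $V_S'=-1$ on the band. By (c), the map that adds $v_r^S-v_0^S$ to $u_r-u_0$ is a strict contraction there. Its fixed point corresponds to $x^\circ$. The actual motion differs from this map by errors with sum $O(1)$. Hence $\sum_t|x(t)-x^\circ|=O(1)$, and therefore

$$\sum_t|v_r(t)-v|=O(1).$$

The speed $v$ is the same on both sides of the sensor. The posts also deviate from their intended motion by $O(1)$ in total. So the crossing multiplies gap $i$ by the factor (2), up to an additive $O(1)$, and changes every other gap by $O(1)$.

*Step 2: Meeting a post.* We show that within $O(1)$ steps the carriage leaves the layer on the side prescribed by the itinerary, with the dial in the band of the next speed. In Cases 2 and 3 we assume that the sensor is at least $\Lambda/10$ from the post. Step 3 verifies this. The dial has then had time to settle within $\mu_Z/4$ of its rest point.

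**Case 1: The band does not change.** This covers the crossings during Carry and Write, and both final exits. The band traps for the fields of both gaps, so the carriage passes through the layer.

**Case 2: Searching in gap $i<2N-1$, with the sensor above.** The dial lies in $[x_i-\mu_Z/4,\ N+5+i+\frac13]$. On this interval the two fields are $x_i-x$ and $x_{i+1}-x$, so it traps. The carriage passes upward, and the second field then brings the dial into the next search band.

**Case 3: Searching in gap $i=2j-1$, with the sensor below.** The dial lies in $[j+\frac53,\ x_i-3\mu_Z/4]$. At the lower end $h_i=h_{i+1}=j+2$, so both fields are positive. At the upper end the field of gap $i$ equals $-\mu_Z/4$, and that of gap $i+1$ is negative. So the interval traps and the carriage passes upward. Since $h_{i+1}=j+2$ on the whole interval, the dial then enters the band of $j+2$.

**Case 4: Carrying $j<N$ at the top of gap $i=2N+2j-1$.** The interval $[\min D_j,\ j+\frac73]$ traps for both fields. As long as $x\ge j+\frac32$, the carriage ascends at a speed greater than $2$. So within $O(1)$ steps either the dial falls below $j+\frac32$, or the carriage clears the layer and the field of gap $i+1$ drives the dial below $j+\frac32$. From then on both $h_i$ and $h_{i+1}$ equal $d_{j,i}$. The dial enters $D_j$, and the carriage descends into gap $i$.

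**Case 5: Writing $j\le N-2$ at $P_0$.** The interval $[\min D_{N-2},\ N+4+\frac13]$ traps for both fields. As long as $x\le b$, the carriage descends faster than the post. As in Case 4, the dial exceeds $b$ within $O(1)$ steps. From then on both $h_{-1}$ and $h_0$ equal $N+4$, and the search restarts.

*Step 3: Rounds.* We claim that at the start of each round, gap $2j-1$ has length $\ell B^{e_j}(1+O(\Lambda^{-1/2}))$ for every $j\le N$. We also claim that every other finite gap is at most $(\ell/B)(1+O(\Lambda^{-1/2}))$. Here $e$ is the current register vector of the program, and $\ell$ is updated as in Section 5.2.

Suppose that this holds through the start of round $q$, and let $j$ be the largest register. Every other gap is at most $2/B$ times gap $2j-1$. During the ascent each is at most doubled, up to $O(1)$. Since $B=50L$, together they make up at most a tenth of the current length $T$ of the row.

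Up to $O(1)$ per round, the midpoint of the row is fixed and $T$ grows by $2$ per step. The sensor moves by at most $1/10$ per step, apart from the summable errors. So its distance from the midpoint is at most $T/20+O(\sqrt\Lambda+q)$. This is less than $T/10$, since $T$ is at least of order $\Lambda2^q$.

Throughout the ascent, the sensor is therefore inside gap $2j-1$ and at least $0.3T$ from every post. Steps 1 and 2 now show that the carriage follows the itinerary for $j$.

In a completed round, each gap is multiplied by exactly its intended factor, up to an additive $O(1)$. The intended length of every register gap starts at $\Lambda$ or more and at least doubles in each round. So the relative errors made in successive rounds have sum $O(1/\Lambda)$, while the initial relative error is $O(\Lambda^{-1/2})$. The other gaps grow by no larger a factor than $\ell$, with the same errors. This proves the claim.

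*Step 4: Outcomes.* Let nodes 1 and 2 be points of a pattern with support $\{r,P_1,*\}$ that differ only in their sign on $P_1$. Their correlation is $1-2s_{P_1}$. It approaches $-1$ when the carriage is far below $P_1$, and $1$ when the carriage is far above $P_1$.

If $\varphi(\nu)$ is undefined, there are infinitely many rounds and the lengths of gaps $0$ and $1$ tend to infinity. This gives statement 3.

If $\varphi(\nu)=0$, the carriage descends forever at a speed in $(-2,-1)$. All markers recede above it, $*$ recedes below it, and the dial converges as in Step 1. Each pattern involves at most one marker, so all shares converge. This gives statement 2.

In both of these cases $*$ stays far below the carriage. So node 1 has correlation less than $1/4$ in absolute value with a node supported on $*$ alone.

If $\varphi(\nu)=1$, the carriage ascends with its dial trapped in the band of $N+2$, and overtakes the fuse. Soon afterwards the fuse has velocity at most $-6.6$, while that of $*$ is at least $-6.1$. So $u_F-u_*$ falls by at least $1/2$ per step. By (d), $v_*\le-5$ except during the last $O(1)$ steps before $u_*\ge u_F$, and $v_*$ is bounded during those steps. Thus $*$ remains far below the carriage, and this description is valid until $u_*\ge u_F$.

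At that time (e) gives $\lambda_*\ge1.4\bar\lambda$, so every ratio $z_*/z_a$ with $a\ne *$ grows by a factor of at least $1.2$. Since $\lambda_*$ is increasing in these ratios, the same holds at all later steps. Hence $s_*\to1$ in every pattern. So $R(z(t))$ converges to the split given by the signs on axis $*$, in which nodes 1 and 2 are together. ▮

**Proof of Theorem 1:** The design, $\theta$ and $\Lambda$ are fixed finite data for the given $\varphi$. Let the design have $n$ nodes. Given $\nu$, compute scales $z$ that are rational squares, with dial $x_0$ and positions within $2$ of the layout. The stretched points then have rational coordinates.

Multiply each point by a positive rational that depends only on its pattern, obtaining vectors $y_i$ with lengths as close to $1$ as we wish. Their covariance matrix acts on axis $a$ as a scalar $\tilde\lambda_a$, which is as close as we wish to $\lambda_a(z)$. These scalars are bounded away from zero, uniformly in $\nu$. For a small rational $\beta>0$, let

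$$q_{ij}=\tfrac12+\beta\langle y_i,y_j\rangle\in(0,1).$$

*Weighted networks.* Let $g$ be a positive multiple of $(q_{ij})$ with integer entries. By the computation following Lemma 1, $R_1=R(z')$ with $z'_a=z_a\tilde\lambda_a$. The positions have moved by $O(1)$, and the dial by an amount that is small with $\delta$. Lemma 1 and Proposition 2 complete the proof.

*Simple graphs.* Replace node $i$ by a *cloud* $\{i\}\times\mathbb Z_M$. For each value $q$ among the $q_{ij}$, choose a symmetric set $A_q\subset\mathbb Z_M\setminus\{0\}$ with exactly $qM$ elements, all of whose nontrivial character sums have absolute value at most $\zeta M$. The small constant $\zeta$ is chosen after $\beta$. Such sets exist for large and suitably divisible $M$, by Hoeffding's inequality for a random choice of pairs $\{a,-a\}$. They can therefore be found by search.

Join $(i,a)$ to $(j,a')$ when $a-a'\in A_{q_{ij}}$. This is a simple graph. It is invariant under shifts of $\mathbb Z_M$ and under the symmetries used in Lemma 1.

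Every $R_t$ has these invariances. It therefore decomposes as $\bar R_t+\tilde R_t$, where $\bar R_t$ acts on the vectors that are constant on clouds and $\tilde R_t$ acts on their orthogonal complement. Both parts are positive semidefinite. If $\Pi$ is the centering projection, then

$$R_t\Pi R_t=\bar R_t\Pi\bar R_t+\tilde R_t^2.\tag{8}$$

Let $\chi_t$ be the largest diagonal entry of $\tilde R_t$. It bounds all entries of $\tilde R_t$ in absolute value.

The adjacency matrix decomposes in the same way. Its first part has entries $q_{ij}$, and its second part has operator norm at most $n\zeta M$. Each of its columns has variance $\frac14+O(\beta^2)$.

So $\bar R_1$ is the Gram matrix of the vectors obtained from the $y_i$ by stretching axis $a$ by $\tilde\lambda_a^{1/2}$, and then multiplying by factors $2\beta(1+O(\beta^2))$ that respect the symmetries. The covariance of these vectors on axis $a$ is $4\beta^2\tilde\lambda_a^2(1+O(\beta^2))$. By (8), $\bar R_2$ is the Gram matrix of positive multiples of the unit vectors with scales

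$$z_a(2)=z_a\tilde\lambda_a^3\big(1+O(\beta^2)\big).$$

These scales satisfy the initial conditions of Proposition 2, up to a common factor. Moreover $\|\tilde R_1\|=O(\zeta^2nM)$, so $\chi_2\to0$ as $\zeta\to0$, uniformly in $\nu$.

Suppose now that $\bar R_t$ is the Gram matrix of positive multiples of the unit vectors with scales $z(t)$. The multiples lie in $[\sqrt{1-\chi_t},1]$ and respect the symmetries. So the covariance matrix is again a scalar on each axis.

For $a\ne0$, this scalar is $\lambda_a(z(t))(1+O(\chi_t))$. The same holds for $a=0$. Indeed, a fixed fraction of the nodes have $s_0=0$, so the Cauchy–Schwarz inequality bounds $\lambda_0$ below by a constant multiple of $\sum_\rho w_\rho s_0$. Thus $\bar R_{t+1}$ has the same form, with

$$z_a(t+1)=z_a(t)\,\lambda_a(z(t))\,\big(1+O(\chi_t)\big).$$

The last bound and (1) also show that, in every pattern and for every $a$, $\lambda_a$ is at least a constant multiple of $s_a$. Hence $\sum_as_a\lambda_a$ is bounded below by a positive constant, uniformly in $z$. So the variance of each column of $\bar R_t$ is bounded below as well. Each column of $\tilde R_t$ has variance at most $\chi_t^2$, and (8) gives $\chi_{t+1}=O(\chi_t^2)$.

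Choosing $\zeta$ small therefore makes $\sum_{t\ge2}\chi_t$ as small as we wish, and Proposition 2 applies to $z(t)$. The entry of $R_t$ between any node of cloud $i$ and any node of cloud $j$ differs from $R(z(t))_{ij}$ by $O(\chi_t)$, which tends to zero. Taking nodes 1 and 2 from the corresponding clouds completes the proof. ▮
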